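\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}
\title{Separating closely spaced change points from serially dependent noise of unknown distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Change-point tests are calibrated with the autocovariance of the noise, but when the segments have bounded length, second moments cannot tell mean shifts from serial correlation. This article shows that the two can nevertheless be separated if the noise is a linear process, with both the filter and the innovation law unknown. If bounded jumps occur at least three observations apart, a convex program consistently estimates the spectrum of the differenced noise. This holds for any number of jumps, and under long memory or a unit root. For filters decaying like $\rho^{|j|}$, with $K$ jumps at spacing $\Delta$ among $T$ observations, the minimax error for the autocovariances and the long-run variance is
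\[
T^{-1/2}+\min\{K/T,\ T^{-1/4},\ \rho^{\Delta}\}
\]
up to logarithmic factors. For invertible filters, spacing two is sufficient and spacing one is not. As an application, frequent shifts are detectable down to size $T^{-1/8}$, and this exponent is optimal.
\end{abstract}

\section{Introduction}

A test for a change in the mean compares a local contrast with the fluctuation that noise alone would produce. That fluctuation depends on the autocovariance of the noise, which has to be estimated from the same series. When breaks follow one another after a few observations, as in nanopore recordings or in prices during a crisis, the task becomes circular. The breaks cannot be assessed without the autocovariance, and the sample autocovariance mixes the breaks with the noise. \citet{waychal} propose a statistic, $I_1$, and a detection algorithm for closely spaced breaks. They scale the data by the interquartile range of the first differences and, for dependent data, select critical values from an estimated autocorrelation. Both quantities are affected once a fixed fraction of the differences contain jumps. Their work thus leads to a question that concerns every method for this regime: can the noise be learned at all if the series has no long stretch without a break?

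Existing answers restrict either the breaks or the range of the dependence. The long-run variance estimators of \citet{wuzhao}, \citet{dette} and \citet{chan} use blocks or bandwidths that grow with the sample size $T$, and the robustness theorem of \citet{chan} asks for segments at least of the order of the bandwidth. \citet{gallagher} treat autoregressive noise when the number of breaks is $o(T)$. \citet{tecuapetla} assume $m$-dependence and segments longer than $4(m+1)$. The closest results are those of \citet{hao} and \citet{liu}, which allow a number of breaks proportional to $T$. The former estimate the variance of independent noise. The latter test for autocorrelation, estimate the autocovariances of $m$-dependent noise when segments have length at least $m+2$, and characterize the Toeplitz quadratic forms whose expectations are unaffected by the mean. These forms recover only second differences of the autocovariance at lags shorter than the segments. Accordingly, \citet[Section~3.6]{liu} remark that consistent estimation needs either diverging segment lengths or further structure such as $m$-dependence. The confusion between level shifts and persistence is also familiar in econometrics \citep{diebold}.

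We show that linearity of the noise is enough structure, and our contribution has three parts. First, we estimate the noise spectrum in the presence of arbitrarily many breaks at a fixed spacing. The dependence may have infinite range, the innovation law is unknown, and no break is ever located. Second, we find where this is possible. Spacing three suffices in general and spacing two suffices for invertible filters. Consistency fails at spacing one, and it fails at every fixed spacing if the innovations are only martingale differences. Third, we determine the minimax error, up to logarithmic factors, in terms of the number and spacing of the breaks. It saturates at $T^{-1/4}$, so breaks beyond the first $T^{3/4}$ do not worsen the exponent.

Several ingredients are borrowed. That products of nearby differences are unbiased under a step function is the idea behind \citet{hao} and \citet{liu}. We remove the unknown kurtosis by the cancellation found in the formula of \citet{bartlett} for sample autocorrelations. Identification through non-Gaussian structure goes back to \citet{reiersol} and, for linear processes, \citet{lii}. For sparse means in independent Gaussian noise of unknown variance, related rates governed by fourth moments appear in \citet{carpentier}. Our lower bound uses moment-matching priors as in \citet{lepski}.

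Section~\ref{sec:est} gives the model, the estimator and its properties. Section~\ref{sec:minimax} establishes optimality, Section~\ref{sec:app} applies the results to testing, and Section~\ref{sec:conc} lists what remains open. Appendix~\ref{app} contains the proofs.

\section{Estimator and Asymptotic Properties}
\label{sec:est}

We observe $y_t=\mu_t+\varepsilon_t$ for $t=1,\dots,T$, where $\mu$ is deterministic. For $1\le t<T$ write
\[
x_t=y_{t+1}-y_t=s_t+e_t,\qquad s_t=\mu_{t+1}-\mu_t,\qquad e_t=\varepsilon_{t+1}-\varepsilon_t,
\]
and put $x_t=s_t=0$ for other $t$. The change points are the indices with $s_t\ne0$. A lag $\ell\ge1$ is \emph{vacant} if $s_ts_{t+\ell}=0$ for all $t$.

We identify a sequence $(\phi_k)$ with the function $\phi(\omega)=\sum_k\phi_ke^{\mathrm ik\omega}$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$, and $\|\cdot\|$ is the supremum norm. Define
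\[
c_k=\mathrm{Cov}(e_t,e_{t+k}),\qquad r_k=\frac1T\sum_ts_ts_{t+k},\qquad g_k=\frac1T\sum_tx_tx_{t+k}.
\]
The functions $c$, $r$ and $g$ are even and nonnegative. Second moments reveal only the sum $c+r$, through $g$.

The idea of the estimator is as follows. At a vacant lag, the product $x_tx_{t+\ell}$ has constant mean, so its long-run covariance with other products can be estimated without knowing $\mu$. Two such lags give access to $(c+r)^2-r^2$. Together with $c+r$, this determines $r^2$, and hence $r$, because $r\ge0$. Since $r$ may be arbitrarily rough, we take this square root implicitly, by convex optimization.

\subsection{Model and Assumptions}

Fix $M\ge3$, $\rho\in(0,1)$ and $\tau\in(0,1/2]$. The innovations $\xi_t$ are independent and identically distributed (i.i.d.), with $E\xi_t=0$, $E\xi_t^2=1$ and $E\xi_t^8\le M^8$. Their law is otherwise unknown. Put $\kappa=E\xi_t^4-3$.

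\begin{assumption}\label{as:mean}
The mean belongs to the class $\mathcal M(K,\Delta)$, where $K\le T$. That is, it has at most $K$ change points, any two of them are at least $\Delta$ apart, $|s_t|\le M$ for all $t$, and $|\mu_T-\mu_1|\le M\sqrt T$.
\end{assumption}

\begin{assumption}\label{as:lin}
The noise increments are $e_t=\sum_{j\in\mathbb Z}b_j\xi_{t-j}$, where $\sum_j|b_j|\le M$ and $\sum_j|j|^{1/2}|b_j|<\infty$.
\end{assumption}

\begin{assumption}\label{as:geo}
The noise belongs to the class $\mathcal E$ of processes $\varepsilon_t=\sum_{j\in\mathbb Z}a_j\xi_{t-j}$ with $\sum_j|a_j|\rho^{-|j|}\le M/2$.
\end{assumption}

Taking $K=T$ leaves the number of breaks free, and there is no lower bound on their sizes. If $\Delta\ge3$, lags $1$ and $2$ are vacant. Bursts also have vacant lags. For example, lags $4$ and $5$ are vacant for the well-separated groups of up to four consecutive breaks simulated by \citet{waychal}.

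Assumption~\ref{as:lin} covers fractional ARIMA noise with memory parameter below $1/2$, as well as ARIMA noise with one unit root. Assumption~\ref{as:geo} implies Assumption~\ref{as:lin}, with $b_j=a_{j+1}-a_j$. Under it, write $\gamma_k=\mathrm{Cov}(\varepsilon_t,\varepsilon_{t+k})$ and let $\sigma^2=\sum_k\gamma_k$ be the long-run variance. Since $c_k=2\gamma_k-\gamma_{k-1}-\gamma_{k+1}$ and $|\gamma_k|\le M^2\rho^{|k|}/4$,
\begin{equation}\label{eq:gamma}
\gamma_k=-\sum_{j>|k|}(j-|k|)c_j,\qquad\text{and}\qquad |c_j|\le M^2\rho^{j-1}\quad(j\ge1).
\end{equation}
Any estimate $\hat c$ gives an estimate $\hat\gamma$ through the first formula.

Let $A(z)=\sum_ja_jz^j$. We write $\mathcal E_\tau$ for the part of $\mathcal E$ in which
\[
\min_{|z|=1}|A(z)|\ge\tau\qquad\text{and}\qquad\max_j|b_jb_{j+1}|\notin(0,\tau).
\]
Every member of $\mathcal E$ that is invertible, in the sense that $A$ has no zero on the unit circle, lies in some $\mathcal E_\tau$.

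\begin{definition}\label{def:est}
Put $L=\lceil(\log T)^2\rceil$ and $\tilde g(\omega)=g(\omega)+L^4T^{-1/2}$. Let $\Phi$ be the set of real even trigonometric polynomials $\phi$ of degree at most $L$ such that $\|\phi\|\le M^2$ and the matrix $(\tilde g_{j-k}-\phi_{j-k})_{0\le j,k\le4L}$ is positive semidefinite. Define
\[
H_\ell(j,k)=\frac1T\sum_tx_tx_{t+\ell}x_{t+j}x_{t+k}-g_\ell g_{k-j},\qquad
\Gamma_{\ell k}=\sum_{|j|\le4L}H_\ell(j,j+k).
\]
Given two lags $\ell_1<\ell_2$, choose a real unit vector $(v_\ell)$ supported on $\{\ell_1,\ell_2\}$ with $\sum_\ell v_\ell g_\ell=0$, and set
\begin{equation}\label{eq:V}
V(\omega)=2\sum_\ell v_\ell\cos(\ell\omega).
\end{equation}
The estimator $\hat c$ is a minimizer over $\Phi$ of
\begin{equation}\label{eq:J}
J(\phi)=\int V^2\Big(\tilde g\phi^2-\frac{\phi^3}{3}\Big)-\sum_\ell\sum_{|k|\le2L}v_\ell\,\Gamma_{\ell k}\,(V\phi)_k .
\end{equation}
\end{definition}

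The set $\Phi$ is compact and convex, and it contains $0$. By the Fej\'er--Riesz theorem, its matrix constraint says that
\begin{equation}\label{eq:pos}
\int f\,(\tilde g-\phi)\ge0\quad\text{for every trigonometric polynomial $f\ge0$ of degree at most $4L$.}
\end{equation}
The second derivative of $J$ in a direction $h$ is $2\int V^2h^2(\tilde g-\phi)$, which is nonnegative once $L\ge\ell_2$. Thus \eqref{eq:J} is a convex program in $L+1$ variables. Its coefficients are computed in $O(TL^2)$ operations.

\subsection{Asymptotic properties of the estimator}

The letter $C$ denotes constants that depend only on $M$ and, where they occur, on $\rho$, $\tau$, the fixed lags and the number $d$ in Theorem~\ref{thm:sum}. The sample size is assumed large in terms of the same quantities. \emph{With high probability} means with probability at least $1-C/L^2$. Put
\[
Q_\ell(j,k)=\kappa\sum_ib_ib_{i+\ell}b_{i+j}b_{i+k},\qquad
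\Pi_\ell[\phi](j,k)=\phi_j\phi_{k-\ell}+\phi_{j-\ell}\phi_k .
\]

\begin{lemma}\label{lem:mom}
Let Assumptions~\ref{as:mean} and~\ref{as:lin} hold, and let $\ell$ be vacant. With high probability, $|g_k-c_k-r_k|\le L^2T^{-1/2}$ for $|k|\le12L$, and
\[
\big|H_\ell-Q_\ell-\Pi_\ell[c+r]+\Pi_\ell[r]\big|(j,k)\le CL^2T^{-1/2}\qquad\text{for }|j|,|k|\le6L.
\]
\end{lemma}

We compare $\hat c$ with the polynomial $c^*$ below, and measure the fit of a candidate $\phi$ by the residuals $D_{\ell k}(\phi)$:
\[
c^*(\omega)=\sum_{|k|\le L}c_ke^{\mathrm ik\omega}-\sum_{|k|>L}|c_k|,\qquad
D_{\ell k}(\phi)=\Gamma_{\ell k}-\big\{2\cos(\ell\omega)(2\tilde g\phi-\phi^2)\big\}_k .
\]

\begin{proposition}\label{prop:eq}
Let $\beta_L=\sum_{|j|>L/2}|b_j|$. On the event of Lemma~\ref{lem:mom}, $\int f(\tilde g-c^*)\ge\int fr$ for every $f$ as in \eqref{eq:pos}, and $c^*\in\Phi$. Moreover,
\[
|D_{\ell k}(c^*)-\kappa c_\ell c_k|\le C(\beta_L+L^4T^{-1/2})\qquad\text{for }|k|\le2L.
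\]
\end{proposition}

The innovation law enters only through $\kappa c_\ell c_k$, and the choice of $v$ cancels this term. The next two lemmas let us divide by $V$ and take the square root.

\begin{lemma}\label{lem:div}
Let $\mathcal V$ be a family of functions that are analytic and uniformly bounded on a fixed annulus around the unit circle, with $\inf_{V\in\mathcal V}\|V\|>0$. There is $C=C(\mathcal V)$ such that $\|f\|\le Cn^C\|Vf\|$ for all $V\in\mathcal V$, all $n\ge1$ and all trigonometric polynomials $f$ of degree at most $n$. If instead $f$ ranges over functions that are analytic and uniformly bounded on a fixed annulus around the circle, then $\|f\|\le CL^C\|Vf\|+T^{-1}$ for large $T$.
\end{lemma}

\begin{lemma}\label{lem:root}
Let $\phi,c^*\in\Phi$, $h=\phi-c^*$ and $S=2\tilde g-\phi-c^*$. Let $V$ be given by \eqref{eq:V}, for any real unit vector $v$ supported on a fixed finite set of lags. Then
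\begin{gather}
\int V^2h^2S=\sum_\ell\sum_{|k|\le2L}v_\ell\{D_{\ell k}(c^*)-D_{\ell k}(\phi)\}(Vh)_k,\label{eq:id}\\
\int V^2h^4\le\|h\|\int V^2h^2S,\qquad\quad\|h\|^3\le CL^C\int V^2h^2S.\label{eq:root}
\end{gather}
\end{lemma}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:mean} hold, and let $\ell_1$ and $\ell_2$ be vacant. In particular, $\mu$ may be any member of $\mathcal M(T,3)$, with $(\ell_1,\ell_2)=(1,2)$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:lin}, $\sum_k(\hat c_k-c_k)^2\to0$ in probability, uniformly in $\mu$.
\item[(b)] Under Assumption~\ref{as:geo}, with high probability,
\begin{equation}\label{eq:rate}
\|\hat c-c\|+\sum_k|\hat\gamma_k-\gamma_k|\le CL^CT^{-1/4}.
\end{equation}
The left side is also at most $CL^CT^{-1/2}/\lambda$, where $\lambda$ is the smallest eigenvalue of $(r_{j-k})_{0\le j,k\le4L}$.
\end{enumerate}
\end{theorem}

The last bound gives an almost parametric rate when the jumps are frequent, sizeable and irregular enough that $\lambda\ge L^{-C}$.

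At spacing two there may be only one vacant lag, and the kurtosis term can no longer be cancelled. A different argument shows that the ratio $R$ of two competing transfer functions nearly satisfies $R(z)R(-z)=R(-z^2)$, which forces $|R|$ to be nearly constant.

\begin{theorem}\label{thm:two}
There is an estimator that satisfies \eqref{eq:rate} with high probability for every $\mu\in\mathcal M(T,2)$ and every noise in $\mathcal E_\tau$.
\end{theorem}

A sum of independent linear processes, such as an autoregression observed with measurement error, is in general not linear. Slightly longer segments accommodate it.

\begin{theorem}\label{thm:sum}
For each $d\ge1$, there is an estimator that satisfies \eqref{eq:rate} with high probability whenever $\mu\in\mathcal M(T,2d+1)$ and the noise is a sum of $d$ independent members of $\mathcal E$, each with its own filter and innovation law.
\end{theorem}

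\subsection{An algorithm that adapts to the number and spacing of change points}

When the breaks are few or far apart, the raw value $g_k$ can be more accurate than the bound \eqref{eq:rate}. Algorithm~\ref{alg} therefore keeps $g_k$ unless it conflicts with $\hat c_k$ or with \eqref{eq:gamma}. It does not use $K$, and it uses only the knowledge that $\Delta\ge3$ (or $\Delta\ge2$). Let $\delta_T$ denote the right side of \eqref{eq:rate}.

\begin{algorithm}[ht]
\KwIn{$y_1,\dots,y_T$; $M$, $\rho$, $\delta_T$}
Compute $\hat c$ from Definition~\ref{def:est} with lags $1,2$, or from Theorem~\ref{thm:two} if spacing two is allowed\;
\For{$k\leftarrow1$ \KwTo $L$}{
$\mathcal I_k\leftarrow[\hat c_k-\delta_T,\ \hat c_k+\delta_T]\cap[-M^2\rho^{k-1},\ M^2\rho^{k-1}]$\;
$\check c_k\leftarrow$ the point of $\mathcal I_k$ nearest to $g_k$, or $0$ if $\mathcal I_k$ is empty\;
}
\KwOut{$\check\gamma_k=-\sum_{|k|<j\le L}(j-|k|)\check c_j$}
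\caption{Adaptive autocovariance estimation}\label{alg}
\end{algorithm}

\section{Minimax Performance}
\label{sec:minimax}

To hide a step function in stationary noise, we let it consist of stationary random pulses.

\begin{definition}\label{def:pulse}
Let $2\le\Delta\le T$ and $m=2\Delta$. Let $U_t$ be i.i.d.\ Bernoulli variables with mean $1/(2m)$, and put $F_t=U_t\prod_{i=1}^m(1-U_{t-i})$. Then $q=P(F_t=1)$ lies in $[1/(4m),1/(2m)]$. Given a law $\Lambda$ on $[-1,1]$, let $X_t$ be i.i.d.\ with law $\Lambda$, independent of $(U_t)$, and set
\[
\zeta_t=F_tX_t,\qquad\mu_t=\frac1\Delta\sum_{i=0}^{\Delta-1}\zeta_{t-i},\qquad W(\omega)=\frac1\Delta\sum_{j=0}^{\Delta-1}e^{\mathrm ij\omega}.
\]
The nonzero $\zeta_t$ are more than $2\Delta$ apart, so $\mu\in\mathcal M(T,\Delta)$. We call $\mu$ the pulse train with marks $\Lambda$.
\end{definition}

\begin{lemma}\label{lem:tv}
Let $0<p\le1/4$. Let $\Lambda_0,\Lambda_1$ be symmetric laws on $[-1,1]$ with second moments $p\ge\sigma_0^2\ge\sigma_1^2$, whose moments of each order $4,\dots,2L$ differ by at most $p^2$. Put $\eta=q(\sigma_0^2-\sigma_1^2)$. Under $P_0$, let $y$ be the pulse train with marks $\Lambda_0$ plus independent standard Gaussian white noise. Under $P_1$, let it be the pulse train with marks $\Lambda_1$ plus independent Gaussian noise with $\gamma(\omega)=1+\eta|W(\omega)|^2$. Then the total variation distance satisfies
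\[
d_{\rm TV}(P_0,P_1)^2\le CT\{\Delta p^4+1/(2L)!\}.
\]
\end{lemma}

\begin{theorem}\label{thm:minimax}
Let $\psi=T^{-1/2}+\min\{K/T,\ T^{-1/4},\ \rho^\Delta\}$.
\begin{enumerate}
\item[(a)] Let $\mu\in\mathcal M(K,\Delta)$. Suppose that $\Delta\ge3$ and the noise is in $\mathcal E$, or that $\Delta\ge2$ and the noise is in $\mathcal E_\tau$. With high probability, Algorithm~\ref{alg} gives $\sum_k|\check\gamma_k-\gamma_k|\le CL^C\psi$.
\item[(b)] For all sequences $K\le T$ and $\Delta\ge2$, and all estimators $\hat\sigma^2$,
\[
\liminf_{T\to\infty}\ \sup P\big(|\hat\sigma^2-\sigma^2|\ge L^{-5}\psi\big)\ge\tfrac12,
\]
where the supremum is over $\mu\in\mathcal M(K,\Delta)$ and Gaussian noise in $\mathcal E_{1/2}$.
\end{enumerate}
\end{theorem}

Since $\sigma^2=\sum_k\gamma_k$, both parts apply to both losses. The lower bound uses Gaussian noise, so ignorance of the innovation law costs at most logarithmic factors. When $K=T$, the exponent moves from $1/4$ to $1/2$ as $\Delta\log(1/\rho)$ grows from $\frac14\log T$ to $\frac12\log T$.

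Neither the spacing condition nor the independence of the innovations can be dropped.

\begin{proposition}\label{prop:no}
(a) If $K\to\infty$, every estimator satisfies
\[
\liminf_{T\to\infty}\ \sup P\{|\hat\sigma^2-\sigma^2|\ge K/(8T)\}\ge\tfrac12,
\]
where the supremum is over $\mu\in\mathcal M(K,1)$ and i.i.d.\ noise in $\mathcal E_{1/2}$.

(b) Suppose that the innovations in Assumption~\ref{as:geo} need only be stationary, finitely dependent martingale differences. Then, for every fixed $\Delta\ge2$, no estimator of $\sigma^2$ is consistent, uniformly over $\mathcal M(T,\Delta)$, for each such noise.
\end{proposition}

In particular, geometric strong mixing, one of the conditions considered by \citet{waychal}, does not by itself make calibration possible.

\section{Application: Testing for Change Points under Unknown Dependence}
\label{sec:app}

The statistic $I_1$, its boundary version and moving-sum statistics are all maxima of linear contrasts $|\sum_tu_ty_t|$. Write $\sigma^2(u)=\sum_{s,t}u_su_t\gamma_{s-t}$ for the variance of a contrast, and $\check\sigma^2(u)$ for the same expression with $\check\gamma$.

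\begin{corollary}\label{cor:cal}
In the setting of Theorem~\ref{thm:minimax}(a), suppose that $\gamma(\omega)\ge\tau^2$ for all $\omega$. With high probability, $|\check\sigma^2(u)/\sigma^2(u)-1|\le CL^C\psi$ simultaneously for all nonzero $u\in\mathbb R^T$.
\end{corollary}

Every studentized scan therefore agrees with its known-covariance version up to a factor $1+O(L^CT^{-1/4})$. This is far below the error $o(1/\log T)$ that suffices for Gumbel calibration \citep{eichinger}.

The estimator also detects breaks that are individually invisible. Consider the hypotheses
\[
H_0:\ \mu\text{ is constant},\qquad H_1:\ \mu\in\mathcal M(T,\Delta)\ \text{ and }\ r_0=\frac1T\sum_ts_t^2\ge\varrho_T .
\]

\begin{corollary}\label{cor:test}
Fix $\Delta$, and let the noise range over either class in Theorem~\ref{thm:minimax}(a). If $\varrho_T\ge CL^CT^{-1/4}$, some test has worst-case type-I and type-II errors tending to zero. If $0<\varrho_T=o(T^{-1/4})$, the sum of these two errors is at least $1-o(1)$ for every test.
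\end{corollary}

For a number of jumps proportional to $T$, the critical jump size is thus $T^{-1/8}$, up to logarithmic factors. If $c_0$ were known, the statistic $g_0-c_0$ would detect jumps of any order larger than $T^{-1/4}$.

\section{Conclusion}
\label{sec:conc}

A step function and linear noise can be separated even when the segments are much shorter than the range of the dependence. For invertible, geometrically decaying filters, the smallest spacing that permits this is two, and the worst-case exponent is $1/4$. Several questions remain. We have not determined the powers of $\log T$, and we have not studied finite-sample performance. The estimators of Theorems~\ref{thm:two} and~\ref{thm:sum}, unlike that of Theorem~\ref{thm:main}, are not given by convex programs. Spacing two with a non-invertible filter is open, as is the case of unbounded jumps.

\appendix
\section{Proofs of theorems}
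\label{app}

We use the following classical facts \citep{borwein,blm}. Let $f$ be a trigonometric polynomial of degree $n$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|f\|^2\le\Big(\sum_k|f_k|\Big)^2\le(2n+1)\int|f|^2 .
\end{equation}
Bernstein's inequality states that $\|f'\|\le n\|f\|$. The Fej\'er--Riesz theorem states that $f\ge0$ if and only if $f=|\sum_{j=0}^n\alpha_je^{\mathrm ij\omega}|^2$ for some $\alpha_j\in\mathbb C$. Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$ for an algebraic polynomial $P$ of degree $n$. The Efron--Stein inequality states that $\mathrm{Var}\,X\le\frac12\sum_iE(X-X^{(i)})^2$ for a square-integrable function $X$ of independent variables, where $X^{(i)}$ is obtained by resampling the $i$th one. Finally, the total variation, Kullback--Leibler and chi-squared divergences satisfy $2d_{\rm TV}^2\le\mathrm{KL}\le\chi^2$.

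We write $X\approx X'$ if $|X-X'|\le CL^CT^{-1/2}$, uniformly in the indices, or points of the unit circle, under consideration. Note that $L^Ce^{-L/C}=o(T^{-1})$ for every fixed $C$.

\subsection{Proof of Lemma~\ref{lem:mom}}
\begin{proof}
All $x_t$ have $L^8$ norm at most $M+M^2$. Hence the indices within $12L$ of either end contribute $O(L/T)$ to the expectations below. For the other $t$, vacancy gives
\[
x_tx_{t+\ell}=s_te_{t+\ell}+s_{t+\ell}e_t+e_te_{t+\ell},
\]
which has mean $c_\ell$. Its covariance with $x_{t+j}x_{t+k}$ has three parts. The quadratic terms give $Q_\ell(j,k)+\Pi_\ell[c](j,k)$. The linear terms give
\[
s_ts_{t+j}c_{k-\ell}+s_ts_{t+k}c_{j-\ell}+s_{t+\ell}s_{t+j}c_k+s_{t+\ell}s_{t+k}c_j,
\]
whose average over $t$ is $(\Pi_\ell[c+r]-\Pi_\ell[c]-\Pi_\ell[r])(j,k)+O(L/T)$. Each of the four cross terms is a single jump times a bounded third moment of $e$ that does not depend on $t$. Their average is $O(T^{-1/2})$, because $|\sum_ts_t|\le M\sqrt T$. Therefore
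\[
E\,\frac1T\sum_tx_tx_{t+\ell}x_{t+j}x_{t+k}=\big(Q_\ell+\Pi_\ell[c+r]-\Pi_\ell[r]\big)(j,k)+c_\ell(c_{k-j}+r_{k-j})+O(T^{-1/2}).
\]
Also, $Eg_k=c_k+r_k+O(L/T)$ for $|k|\le12L$, and $r_\ell=0$.

Let $X=\sum_t\prod_ax_{t+j_a}$, with two or four factors. Resampling $\xi_i$ changes $x_t$ by at most $2M|b_{t-i}|$ in $L^8$. By telescoping the product and applying H\"older's inequality, it changes $X$ by at most $\alpha_i=C\sum_a\sum_{t=1}^T|b_{t+j_a-i}|$ in $L^2$. Since $\alpha_i\le C$ and $\sum_i\alpha_i\le CT$, the Efron--Stein inequality gives $\mathrm{Var}(X/T)\le C/T$. By Chebyshev's inequality, each average is within $L^2T^{-1/2}/2$ of its mean except with probability $C/L^4$. A union bound over $O(L^2)$ averages completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:eq}}
\begin{proof}
Since $c_k=\sum_jb_jb_{j+k}$, we have $\sum_k|c_k|\le M^2$ and $\sum_{|k|>L}|c_k|\le2M\beta_L$. Hence
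\begin{equation}\label{eq:star}
c^*\le c,\qquad\sum_k|c_k^*|\le M^2,\qquad\sum_k|c_k-c_k^*|\le4M\beta_L .
\end{equation}
If $f\ge0$ has degree at most $4L$, then $|f_k|\le f_0$, and so
\[
\int f(\tilde g-c^*)\ge\int f(c+r-c^*)+f_0T^{-1/2}\{L^4-(8L+1)L^2\}\ge\int fr\ge0.
\]
Thus $c^*\in\Phi$.

Put $Y=(c+r)^2-r^2=2(c+r)c-c^2$. For an even sequence $\phi$, $\sum_j\phi_j\phi_{j+k}=(\phi^2)_k$. Therefore
\[
\sum_{j\in\mathbb Z}\big(Q_\ell+\Pi_\ell[c+r]-\Pi_\ell[r]\big)(j,j+k)=\kappa c_\ell c_k+Y_{k-\ell}+Y_{k+\ell}.
\]
Let $|k|\le2L$ and $|j|>4L$. Every product in $\Pi_\ell[c+r]-\Pi_\ell[r]$ then contains a coefficient of $c$ with index outside $[-L,L]$. In $Q_\ell$, either $|i|$ or $|i+j|$ exceeds $2L$. So the terms with $|j|>4L$ total $O(\beta_L)$, and Lemma~\ref{lem:mom} gives
\[
|\Gamma_{\ell k}-\kappa c_\ell c_k-Y_{k-\ell}-Y_{k+\ell}|\le C(\beta_L+L^3T^{-1/2}).
\]
Finally, \eqref{eq:star} and Lemma~\ref{lem:mom} give $|Y_k-(2\tilde gc^*-c^{*2})_k|\le C(\beta_L+L^4T^{-1/2})$ for $|k|\le3L$.
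\end{proof}

\subsection{Proof of Lemma~\ref{lem:div}}
\begin{proof}
Regard $V$ as a function of $\omega$. There is an integer $m$ such that $\max_{0\le i\le m}|V^{(i)}(\omega)|\ge1/m$ for all $V\in\mathcal V$ and all $\omega$. Otherwise, Montel's theorem would give a nonzero analytic limit with a zero of infinite order. By Taylor's formula and the equivalence of norms on polynomials of degree $m$,
\[
\max_{|\omega'-\omega|\le\epsilon}|V(\omega')|\ge\epsilon^m/C-C\epsilon^{m+1}\ge\epsilon^m/(2C)\qquad\text{for }\epsilon\le\epsilon_0 .
\]
By Bernstein's inequality, $|f|\ge\|f\|/2$ within distance $1/(2n)$ of a maximizer of $|f|$. Taking $\epsilon=\min\{\epsilon_0,1/(2n)\}$ proves the first claim. For the second, truncate the Fourier series of $f$ at degree $L$, which changes $f$ by at most $Ce^{-L/C}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:root}}
\begin{proof}
We have $(2\tilde g\phi-\phi^2)-(2\tilde gc^*-c^{*2})=hS$, so $\sum_\ell v_\ell\{D_{\ell k}(c^*)-D_{\ell k}(\phi)\}=(VhS)_k$. Since $Vh$ is even and has degree at most $2L$, Parseval's identity gives \eqref{eq:id}.

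The polynomials $V^2h^2(\|h\|\pm h)$ are nonnegative and have degree at most $4L$. By \eqref{eq:pos},
\[
0\le\int V^2h^2(\|h\|+h)(\tilde g-\phi)+\int V^2h^2(\|h\|-h)(\tilde g-c^*)=\|h\|\int V^2h^2S-\int V^2h^4 .
\]
Since $\int V^2=2$, Lemma~\ref{lem:div} applies to the family of all these $V$. With \eqref{eq:cs}, it gives $\|h\|^4\le CL^C\|Vh^2\|^2\le CL^C\int V^2h^4$. This proves \eqref{eq:root}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Work on the event of Lemma~\ref{lem:mom} for both lags, and take $\phi=\hat c$ in Lemma~\ref{lem:root}. Since $\hat c$ minimizes $J$ over the convex set $\Phi\ni c^*$, the derivative of $J$ at $\hat c$ in the direction $-h$ is nonnegative. This derivative equals $\sum_{\ell,k}v_\ell D_{\ell k}(\hat c)(Vh)_k$. Further, $r_{\ell_1}=r_{\ell_2}=0$ and $\sum_\ell v_\ell g_\ell=0$, so $|\sum_\ell v_\ell c_\ell|\le2L^2T^{-1/2}$. Now \eqref{eq:id}, Proposition~\ref{prop:eq} and \eqref{eq:cs} give
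\begin{equation}\label{eq:basic}
\int V^2h^2S\le\sum_{\ell,k}v_\ell D_{\ell k}(c^*)(Vh)_k\le C\sqrt L\,(\beta_L+L^4T^{-1/2})\,\|h\| .
\end{equation}

(a) We have $\|h\|\le2M^2$, and $\sqrt L\beta_L\to0$ by Assumption~\ref{as:lin}. Thus $\int V^2h^4\to0$ by \eqref{eq:root}, uniformly in $\mu$. For any $\epsilon>0$,
\[
\int h^4\le\frac1\epsilon\int V^2h^4+(2M^2)^4\int\frac{\epsilon}{\epsilon+V^2}.
\]
The last integral is continuous in the unit vector $v$ and decreases to zero as $\epsilon\downarrow0$. By Dini's theorem, this convergence is uniform in $v$. Hence $\int h^4\to0$, and \eqref{eq:star} gives the claim.

(b) Here $\beta_L\le C\rho^{L/2}$, so \eqref{eq:root} and \eqref{eq:basic} give $\|h\|^2\le CL^CT^{-1/2}$. Also, by \eqref{eq:pos}, Proposition~\ref{prop:eq}, \eqref{eq:cs} and Lemma~\ref{lem:div},
\[
\int V^2h^2S\ge\int V^2h^2r\ge\lambda\int V^2h^2\ge\frac{\lambda\|h\|^2}{CL^C},
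\]
so $\|h\|\le CL^CT^{-1/2}/\lambda$. Finally, by \eqref{eq:gamma} and \eqref{eq:star},
\begin{equation}\label{eq:finish}
\|\hat c-c\|+\sum_k|\hat\gamma_k-\gamma_k|\le\|\hat c-c\|+\sum_{j\ge1}j^2|\hat c_j-c_j|\le2L^3\|h\|+T^{-1}.
\end{equation}
Since $\lambda\le M^2$, both bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}
\begin{proof}
Call a pair $(a,\kappa)$ admissible if $\sum_j|a_j|\rho^{-|j|}\le M/2$, $\min_{|z|=1}|A(z)|\ge\tau$, $|\kappa|\le M^4$, and the polynomial $c^*$ computed from $a$ lies in $\Phi$. These pairs form a compact subset of $\ell^1\times\mathbb R$. Let $(\hat a,\hat\kappa)$ be an admissible pair that minimizes
\[
\max_{|j|,|k|\le6L}\big|H_1-Q_1-\Pi_1[\tilde g]+\Pi_1[\tilde g-c^*]\big|(j,k),
\]
where $Q_1$ and $c^*$ are computed from the pair. Let $\hat c$ be the $c^*$ of the minimizer, or $0$ if no pair is admissible. From now on, hats mark the fitted quantities and unmarked symbols are the true ones.

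On the event of Lemma~\ref{lem:mom}, the true pair is admissible and its criterion is $\approx0$. So is that of the fitted pair. Put $h=\hat c-c^*$ and $S=2\tilde g-\hat c-c^*$. Subtracting the two sets of residuals gives, for $|j|,|k|\le6L$,
\begin{equation}\label{eq:coef}
\tfrac12\big(h_jS_{k-1}+S_jh_{k-1}+h_{j-1}S_k+S_{j-1}h_k\big)\approx Q_1(j,k)-\hat Q_1(j,k).
\end{equation}
Both terms on the right are $O(\rho^{\max(|j|,|k|)})$. In this proof, we view sequences as functions of $z$ or $w$ on the unit circle.

\emph{Step 1: truncation.} For $L+2\le j\le6L$, we have $h_j=h_{j-1}=0$, so \eqref{eq:coef} gives $(S_jz+S_{j-1})h(z)\approx0$. Apply Lemma~\ref{lem:div} to the linear polynomials with unit coefficient vector. Since $S$ is even,
\begin{equation}\label{eq:tail}
|S_j|\,\|h\|\approx0\qquad\text{for }L<|j|\le6L.
\end{equation}
Let $S^\circ$ be $S$ truncated to degree $L$. By \eqref{eq:tail}, we may replace $S$ by $S^\circ$ in \eqref{eq:coef} for $|j|,|k|\le5L$. Outside this range, the new left side vanishes and the right side decays geometrically. Define
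\begin{gather*}
G(z,w)=\tfrac12\{h(z)S^\circ(w)+S^\circ(z)h(w)\},\qquad B(z)=\sum_jb_jz^j=(z^{-1}-1)A(z),\\
P_0(z)=\sum_ib_ib_{i+1}z^{-i},\qquad P=\kappa P_0 .
\end{gather*}
Multiplying by $z^jw^k$ and summing gives
\begin{equation}\label{eq:N}
(z+w)G(z,w)\approx N(z,w):=P(zw)B(z)B(w)-\hat P(zw)\hat B(z)\hat B(w).
\end{equation}
Multiplying instead by $jz^{j-1}w^k$ shows that \eqref{eq:N} also holds after differentiation in $z$.

\emph{Step 2: the line $z=1$.} Since $B(1)=\hat B(1)=0$, we have $(1+w)G(1,w)\approx0$, so $G(1,w)\approx0$ by Lemma~\ref{lem:div}. Since $h$ and $S^\circ$ are even, $\partial_zG(1,w)=0$. Hence $\partial_zN(1,w)\approx0$, that is,
\[
(w^{-1}-1)\{P(w)A(1)A(w)-\hat P(w)\hat A(1)\hat A(w)\}\approx0.
\]
Lemma~\ref{lem:div} removes the first factor. The functions $A$ and $\hat A$ are uniformly bounded on $\rho<|z|<1/\rho$ and have modulus at least $\tau$ on the circle. They therefore have modulus at least $\tau/2$ on a fixed smaller annulus, where
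\[
R(z)=\frac{A(1)\hat A(z)}{\hat A(1)A(z)}
\]
is analytic with $1/C\le|R|\le C$. Eliminating $\hat P$ from $N$ yields
\begin{equation}\label{eq:R}
N(z,w)\approx\kappa P_0(zw)B(z)B(w)\Big\{1-\frac{R(z)R(w)}{R(zw)}\Big\}.
\end{equation}

\emph{Step 3: the line $w=-z$.} We show that $N(z,1/z)\approx0$. This follows from \eqref{eq:R} if $P_0\equiv0$. Otherwise $\|P_0\|\ge\tau$, by the definition of $\mathcal E_\tau$. At $w=-z$, the left side of \eqref{eq:N} vanishes. In \eqref{eq:R}, we divide by $P_0(-z^2)$ and by $1-z^{-2}$, using Lemma~\ref{lem:div}, and then by $A(z)A(-z)$. This gives
\[
\kappa\Big\{1-\frac{R(z)R(-z)}{R(-z^2)}\Big\}\approx0.
\]
Put $u=\kappa\log|R|$ on the circle. Since $1/C\le|R|\le C$, it follows that $u(z)+u(-z)-u(-z^2)\approx0$. The coefficient of $z^{2n}$ gives
\[
|2u_{2n}-(-1)^nu_n|\le\epsilon:=CL^CT^{-1/2}\qquad(n\in\mathbb Z).
\]
In particular, $|u_0|\le\epsilon$. Also $|u_n|\le Ce^{-|n|/C}$ for $n\ne0$, because the angular derivative of $u$ is $\kappa\,\mathrm{Re}(\mathrm izR'/R)$ and $zR'/R$ is analytic and bounded on a fixed annulus. For $0<|n|\le L$, choose $m$ with $L<2^m|n|\le2L$. Iterating $|u_n|\le2|u_{2n}|+\epsilon$ gives
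\[
|u_n|\le2^m(|u_{2^mn}|+\epsilon)\le2L(Ce^{-L/C}+\epsilon).
\]
Thus $u\approx0$, and so $\kappa(1-|R|^2)\approx0$. Since $R(1)=1$ and $R(1/z)=\overline{R(z)}$, \eqref{eq:R} gives $N(z,1/z)\approx0$.

\emph{Step 4: the line $w=1/z$.} With $V=z+1/z$, \eqref{eq:N} now reads $VhS^\circ\approx0$. Together with \eqref{eq:tail}, this gives
\[
\int V^2h^2S=\int(Vh)(VhS^\circ)+\sum_{L<|k|\le2L+2}(V^2h^2)_kS_k\le CL^CT^{-1/2}\|h\|.
\]
The theorem follows from \eqref{eq:root} and \eqref{eq:finish}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sum}}
\begin{proof}
Replace $M^2$ by $dM^2$ in the definition of $\Phi$. Let $c^{(a)}$ and $\kappa_a$ refer to the $a$th component, so that $c=\sum_ac^{(a)}$. Cumulants of independent processes add. Hence the proof of Lemma~\ref{lem:mom} applies with $Q_\ell$ summed over the components, and with the innovations of every component resampled. The proof of Proposition~\ref{prop:eq} then gives, with high probability, $c^*\in\Phi$ and
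\begin{equation}\label{eq:rank}
D_{\ell k}(c^*)\approx\sum_{a=1}^d\kappa_ac^{(a)}_\ell c^{(a)}_k\qquad(1\le\ell\le2d,\ |k|\le2L).
\end{equation}

Fix a subspace $\mathcal H\subset\mathbb R^{2d}$ of dimension $2d-1$ that is orthogonal to $(g_1,\dots,g_{2d})$. Choose $\hat c\in\Phi$ and a $d$-dimensional subspace $\hat{\mathcal U}\subset\mathcal H$ to minimize
\[
\max_{v\in\hat{\mathcal U},\,|v|=1}\ \max_{|k|\le2L}\Big|\sum_\ell v_\ell D_{\ell k}(\hat c)\Big|.
\]
There is a $d$-dimensional subspace $\mathcal U\subset\mathcal H$ orthogonal to the $d-1$ vectors $(c^{(a)}_\ell)_{\ell\le2d}$, $a<d$. Since $g_\ell\approx c_\ell$ at vacant lags, its unit vectors also satisfy $\sum_\ell v_\ell c^{(d)}_\ell\approx0$. By \eqref{eq:rank}, the criterion is $\approx0$ at $(c^*,\mathcal U)$, and hence at $(\hat c,\hat{\mathcal U})$.

Two $d$-dimensional subspaces of $\mathcal H$ share a unit vector $v$. For this $v$, \eqref{eq:id} and \eqref{eq:cs} give $\int V^2h^2S\le CL^CT^{-1/2}\|h\|$. We conclude by \eqref{eq:root} and \eqref{eq:finish}.
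\end{proof}

\subsection{Proof of Lemma~\ref{lem:tv}}
\begin{proof}
Let $Z_t$ be independent standard Gaussian variables. Put $\tilde\zeta_t=\zeta_t+Z_t$ under $P_0$, and $\tilde\zeta_t=\zeta_t+\sqrt{1+\eta}\,Z_t$ under $P_1$. In both cases, $y$ has the law of
\[
\frac1\Delta\sum_{i=0}^{\Delta-1}\tilde\zeta_{t-i}+\varepsilon'_t,
\]
where $\varepsilon'$ is an independent Gaussian process with spectrum $1-|W|^2\ge0$. It therefore suffices to compare the laws of $2T$ consecutive values of $\tilde\zeta$. We compare each law with the product of its marginals, and then compare the two products.

Fix one of the models. Let $\varphi_{\rm off}$ and $\varphi_{\rm on}$ be the densities of $\tilde\zeta_t$ given $F_t=0$ and $F_t=1$. The Gaussian variance is at least one, so the Hermite expansion gives
\[
\chi^2(\varphi_{\rm on}\,\|\,\varphi_{\rm off})\le\sum_{k\ge1}\frac{(EX_t^k)^2}{k!}\le p^2(\cosh1-1)\le p^2 .
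\]
Let $q_t$ be the conditional probability of $F_t=1$ given the earlier values of $\tilde\zeta$. The conditional density of $\tilde\zeta_t$ differs from its marginal density by $(q_t-q)(\varphi_{\rm on}-\varphi_{\rm off})$, and the marginal density is at least $\varphi_{\rm off}/2$. Their Kullback--Leibler divergence is thus at most $2p^2(q_t-q)^2$.

By Pinsker's inequality, $2E(q_t-q)^2$ is at most the mutual information between $F_t$ and the earlier values. Since $F_t$ is independent of the values before time $t-m$, this equals the conditional mutual information between $F_t$ and the last $m$ values, given the older ones. That is at most the expected divergence from $\varphi_{\rm off}^{\otimes m}$ of the law of the last $m$ values, given $F_t$ and the older ones. (If fewer than $m$ values precede $t$, use all of them.) This law is a mixture of products of $\varphi_{\rm off}$ and $\varphi_{\rm on}$, so by convexity its divergence is at most $mp^2$. By the chain rule, the divergence of the joint law from the product of its marginals is at most $2Tmp^4$.

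Now let $\varphi^{(0)}$ and $\varphi^{(1)}$ be the marginal densities in the two models, and let $\varphi$ be the standard Gaussian density. Since $\eta\le p\le1/4$, both ratios $\varphi^{(i)}/\varphi$ lie in $L^2(\varphi)$. The Hermite expansion gives
\[
\int_{\mathbb R}\frac{(\varphi^{(0)}-\varphi^{(1)})^2}{\varphi}\,dx=\sum_k\frac{\alpha_k^2}{k!},\qquad\alpha_k=E_0\zeta_t^k-E_1(\zeta_t+\sqrt\eta Z)^k,
\]
with $Z$ an independent standard Gaussian variable. Here $\alpha_k=0$ for odd $k$ and for $k=0,2$. For even $k\ge4$, expand the last power binomially. The term in $\eta$ carries the factor $E_1\zeta_t^{k-2}\le p$, and $\eta^j\le16p^24^{-j}$ for $j\ge2$. Hence
\[
|\alpha_k|\le p^2+\mathbf 1\{k>2L\}+16p^2E(1+Z/2)^k .
\]
For an independent copy $Z'$ of $Z$,
\[
\sum_k\frac{\{E(1+Z/2)^k\}^2}{k!}=Ee^{(1+Z/2)(1+Z'/2)}<\infty.
\]
Since $\varphi^{(0)}\ge\varphi/2$, we obtain $\chi^2(\varphi^{(1)}\,\|\,\varphi^{(0)})\le C\{p^4+1/(2L)!\}$. The Kullback--Leibler divergence between the two products is at most $2T$ times this. Pinsker's inequality and the triangle inequality complete the proof.
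\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax}}
\begin{proof}
(a) With high probability, $c_k\in\mathcal I_k$ for $1\le k\le L$ and Lemma~\ref{lem:mom} applies. Then
\[
|\check c_k-c_k|\le\min\{L^2T^{-1/2}+|r_k|,\ 2\delta_T,\ 2M^2\rho^{k-1}\}.
\]
We have $r_k=0$ for $1\le k<\Delta$, and $|r_k|\le M^2K/T$ for all $k$. Each error is therefore at most $CL^C\psi$. Summing as in \eqref{eq:finish} proves the claim.

(b) We use the following standard reduction. Suppose that two mixtures have total variation distance $o(1)$, that each is supported on the parameter class with probability $1-o(1)$, and that their values of $\sigma^2$ differ by $\eta$. Then every estimator errs by at least $\eta/2$ with worst-case probability at least $1/2-o(1)$, since otherwise it would give a test between them.

Put $\psi_0=\min\{K/T,T^{-1/4},\rho^\Delta\}$. If $\psi_0\le T^{-1/2}$, take $\mu=0$ and Gaussian white noise of variance $1$ or $1+T^{-1/2}/L$. The Kullback--Leibler divergence is $O(L^{-2})$, and the claim follows.

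Otherwise $\Delta\le C\log T$ and $\psi\le2\psi_0$. By Markov's polynomial inequality, the function $x$ has uniform distance at least $1/(2L^2)$ on $[0,1]$ from the span of $1,x^2,x^3,\dots,x^L$. By the Hahn--Banach and Riesz theorems, there are then two probability laws on $[0,1]$ whose moments of orders $2,\dots,L$ agree and whose means differ by at least $L^{-2}$. Taking square roots and attaching random signs gives symmetric laws $\nu_0,\nu_1$ on $[-1,1]$. Their moments of orders $3,\dots,2L$ agree, and we label them so that the second moment of $\nu_0$ exceeds that of $\nu_1$ by at least $L^{-2}$.

Put $p=\psi_0/L$. Let $\Lambda_i$ be the mixture that gives weight $p$ to $\nu_i$ and weight $1-p$ to the point $0$. Since $T\Delta p^4\le\Delta/L^4$, Lemma~\ref{lem:tv} gives $d_{\rm TV}(P_0,P_1)\to0$. The long-run variances are $1$ and $1+\eta$, where
\[
\eta\ge\frac{p}{8\Delta L^2}\ge\frac{\psi_0}{L^4}\ge\frac{2\psi}{L^5}.
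\]

It remains to check membership of the classes. The expected number of change points is at most $2Tqp\le K/L$, so $\mu\in\mathcal M(K,\Delta)$ with probability tending to one. The noise under $P_1$ has the filter $A=(1+\eta|W|^2)^{1/2}$. In the Banach algebra with norm $\sum_j|a_j|\rho^{-|j|}$, the element $\eta|W|^2$ has norm at most $p\rho^{-\Delta}\le1/L$. By the binomial series, $A\to1$ in this norm. Since $EZ^8=105\le M^8$, both noises lie in $\mathcal E_{1/2}$ for large $T$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:no}}
\begin{proof}
(a) Put $p=K/(4T)$. Let the $\mu_t$ be i.i.d., equal to each of $\pm1$ with probability $p/2$ and to $0$ otherwise. The number of change points is at most twice a binomial variable with mean $K/4$, so $\mu\in\mathcal M(K,1)$ with probability tending to one. With independent standard Gaussian $Z_t$, the series $y_t=\mu_t+Z_t$ has $\sigma^2=1$. The same series is also a zero mean plus i.i.d.\ noise with $\sigma^2=1+p$ and $L^8$ norm below $3$. The reduction in the preceding proof applies.

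(b) Take random signs as the marks in Definition~\ref{def:pulse}, and let
\[
y_t=\frac{\rho^\Delta}{\Delta}\sum_{i=0}^{\Delta-1}(\zeta_{t-i}+Z_{t-i}).
\]
This is a random member of $\mathcal M(T,\Delta)$ plus Gaussian noise with $\sigma^2=\rho^{2\Delta}$. It is also a zero mean plus noise with $\sigma^2=(1+q)\rho^{2\Delta}$, whose innovations $(\zeta_t+Z_t)/\sqrt{1+q}$ are stationary, $2\Delta$-dependent martingale differences. Both filters satisfy the bound in Assumption~\ref{as:geo}, and neither noise depends on $T$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:cal} and~\ref{cor:test}}
\begin{proof}
For Corollary~\ref{cor:cal}, we have $\sigma^2(u)=\int|u(\omega)|^2\gamma(\omega)$, and likewise for $\check\sigma^2(u)$. The relative error is therefore at most $\tau^{-2}\sum_k|\check\gamma_k-\gamma_k|$.

For Corollary~\ref{cor:test}, Lemma~\ref{lem:mom} and \eqref{eq:rate} give $|g_0-\hat c_0-r_0|\le2\delta_T$ with high probability. The test that rejects when $g_0-\hat c_0>2\delta_T$ thus succeeds if $\varrho_T>4\delta_T$.

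If $\varrho_T=o(T^{-1/4})$, choose $p=o(T^{-1/4})$ with $p/\varrho_T\to\infty$. Apply Lemma~\ref{lem:tv} with $\Lambda_0$ uniform on $\{\pm\sqrt p\}$ and $\Lambda_1$ concentrated at $0$. Then $d_{\rm TV}(P_0,P_1)\to0$. As before, both noises lie in $\mathcal E_{1/2}$ for large $T$, since $\eta\rho^{-\Delta}\to0$. The mean is constant under $P_1$. Under $P_0$, the law of large numbers for the finitely dependent sequence $F_t$ gives $r_0/p\to2q/\Delta^2$ in probability, so $r_0\ge\varrho_T$ with probability tending to one. Hence the two worst-case errors of any test sum to at least $1-o(1)$.
\end{proof}

\end{document}
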